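\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Point Convergence for the Multiobjective Accelerated Gradient Method: Continuous and Discrete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin proved that the trajectories of the multiobjective inertial system (MAVD) with $\alpha=3$, and the iterates of the accelerated gradient method with generalized momentum (MAG-GM), converge to weakly Pareto optimal solutions. We give a short, self-contained proof of both theorems. The squared distance to a comparison point becomes non-increasing after we add an explicit nonnegative correction that is the same for all comparison points. Convergence and optimality of the limit both follow from this monotonicity. The proof needs no merit function, convergence rate, convergence of objective values, or averaging lemma. It covers every $\alpha\ge3$ and the whole range of momentum parameters, and the existence of one cluster point can replace the boundedness of level sets.
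\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m:\R^n\to\R$ be smooth convex functions. We study the multiobjective problem
\begin{equation}\label{eq:MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)),\tag{MOP}
\end{equation}
and look for weakly Pareto optimal solutions, that is, points at which the objectives cannot all be strictly improved at once.

The basic first-order method for \eqref{eq:MOP} is the steepest descent method of Fliege and Svaiter \cite{FS}. Tanabe, Fukuda and Yamashita obtained an accelerated proximal method with rate $O(1/k^2)$, measured by a merit function \cite{TFY1}. They later introduced a momentum rule with two parameters $(a,b)$ and proved convergence of the iterates when $a>0$ \cite{TFY2}. The classical choices of momentum have $a=0$.

In continuous time, Sonntag and Peitz \cite{SP2} studied the system
\begin{equation}\label{eq:MAVD}
\frac{\alpha}{t}\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0,\tag{MAVD}
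\end{equation}
where $C(x)$ is the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. They proved convergence of bounded trajectories for $\alpha>3$. Their discrete method \cite{SP1}, equipped with the momentum rule of \cite{TFY2}, is the scheme \eqref{eq:MAG} of Section~\ref{sec:algo}.

For $m=1$, \eqref{eq:MAVD} is the equation of Su, Boyd and Cand\`es \cite{SBC}. Point convergence in the critical case was settled by Jang and Ryu \cite{JR} and by Bo\c{t}, Fadili and Nguyen \cite{BFN}; see also the exposition \cite{BM}. The argument subtracts the Lyapunov functions of two cluster points and applies an averaging lemma to the difference.

Yin \cite[Theorems 3.8 and 4.12]{Yin} extended this argument to \eqref{eq:MAVD} with $\alpha=3$ and to \eqref{eq:MAG}. The obstacle is that the gap $\min_i(f_i(x)-f_i(z))$ can be negative. In the discrete case, Yin first proves the rate of the merit function and a weighted summability estimate. He deduces that the steps vanish and the objective values converge, then shows that the Lyapunov sequence has a finite limit at each cluster point, and finally applies the averaging lemma. More recently, Huang \cite[Theorem 6.2]{Huang} proved point convergence for composite objectives when $a=b=0$, without bounded level sets, again after establishing rate and step estimates. This suggests a question:
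\begin{itemize}
\item \textit{Can point convergence be read off directly from a monotone distance, as it can for gradient descent?}
\end{itemize}
It can, once the distance is corrected. Let $S$ be the set of points whose objective values are at most the upper limits of the objective values along the orbit. This set contains every cluster point. When it is nonempty, we prove the following.
\begin{itemize}
\item \textbf{Trajectory convergence}: For $\alpha\ge3$ there is a function $r\ge0$ such that $\|x(t)-z\|^2+r(t)$ is non-increasing for every $z\in S$. The trajectory converges to a weakly Pareto optimal solution (Theorem~\ref{thm:cont}).
\item \textbf{Point convergence}: For all $a\in[0,1)$ and $b\in[a^2/4,1/4]$ there are numbers $r_k\ge0$ such that $\|x_k-z\|^2+r_k$ is non-increasing for every $z\in S$. The iterates converge to a weakly Pareto optimal solution (Theorem~\ref{thm:disc}).
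\end{itemize}

Two steps account for the simplification. First, we bound all $m$ objective gaps from below in terms of the energy that remains to be dissipated. This quantity is nonnegative and does not depend on $z$, so we never need to compare the objective values of two cluster points. Second, we average the Lyapunov function before taking any limit. The average is a sum of two nonnegative terms, so neither a separate lower bound nor an averaging lemma is required. We do not use or reprove the rates of \cite{Yin,Huang}.

Several ingredients are borrowed. The concluding argument is Opial's \cite{Opial}, and sets like $S$ are used with it in \cite{AG,SP1,SP2}. The energy and one-step inequalities come from \cite{SP1,SP2,TFY1}. The idea that terms independent of $z$ need only cancel is due to \cite{JR}, and is also the basis of \cite{BFN,Yin}. The weights $t_1+\dots+t_k$ are implicit in \cite[Lemma 4.7]{Yin} and explicit in \cite[Definition 4.1]{Huang}. Everything we need from these works is proved below.

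Section~\ref{sec:pre} contains the assumptions and a convergence criterion. Section~\ref{sec:dyn} verifies the criterion for the dynamical system, and Section~\ref{sec:algo} does so for the algorithm. The last two sections can be read independently.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Inequalities between vectors, strict or not, are componentwise. The projection $p=\proj_K(v)$ onto a nonempty closed convex set $K$ satisfies
\begin{equation}\label{eq:proj}
\langle v-p,q-p\rangle\le0\qquad\text{for all }q\in K.
\end{equation}

\subsection{Pareto optimality}
\begin{definition}
A point $x^*\in\R^n$ is \emph{weakly Pareto optimal} for \eqref{eq:MOP} if no $z\in\R^n$ satisfies $F(z)<F(x^*)$.
\end{definition}

\subsection{Convergence criterion}
Let $I$ be $[1,\infty)$ or $\{1,2,\dots\}$, and let $x:I\to\R^n$ be a path along which each $f_i$ is bounded above. Define
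\begin{equation}\label{eq:S}
w_i:=\limsup_{t\to\infty}f_i(x(t)),\qquad
S:=\{z\in\R^n:F(z)\le w\},\qquad
\delta(z):=\min_{i}\big(w_i-f_i(z)\big).
\end{equation}
If $z\in S$, then all $w_i$ are finite and $\delta(z)\ge0$. By continuity of $F$, every cluster point of $x(t)$ as $t\to\infty$ belongs to $S$.

\begin{lemma}\label{lem:criterion}
Suppose $S\ne\emptyset$. Let $r,\psi:I\to[0,\infty)$ satisfy $\psi(t)\to\infty$, and suppose that
\[
t\mapsto\|x(t)-z\|^2+r(t)+\delta(z)\psi(t)
\]
is non-increasing for every $z\in S$. Then $x(t)$ converges to a weakly Pareto optimal solution.
\end{lemma}
\begin{proof}
Let $z\in S$. The three terms are nonnegative and their sum is non-increasing. Hence $x$ is bounded, $\delta(z)=0$, and $\|x(t)-z\|^2+r(t)$ has a finite limit.

If $z_1,z_2$ are cluster points, they lie in $S$, so subtraction shows that $\|x(t)-z_1\|^2-\|x(t)-z_2\|^2$ has a limit. This limit equals $-\|z_1-z_2\|^2$ along one subsequence and $\|z_1-z_2\|^2$ along another. Thus $z_1=z_2$, and $x(t)$ converges to some $x^*\in S$. A point $z$ with $F(z)<F(x^*)$ would lie in $S$ and have $\delta(z)>0$, which we have excluded.
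\end{proof}

\subsection{Assumption}
Let $x_0$ denote the initial point.
\begin{assum}\label{as:smooth}
Every $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}\label{as:level}
The set $\mathcal L_0:=\{x\in\R^n:F(x)\le F(x_0)\}$ is bounded.
\end{assum}
\begin{remark}
Both assumptions follow from those of \cite{Yin}. Our orbits stay in $\mathcal L_0$, and Assumption~\ref{as:level} serves only to ensure $S\neq\emptyset$. For this it is enough to have a bounded set $B$ such that each $x\in\mathcal L_0$ satisfies $F(z)\le F(x)$ for some $z\in B$. Indeed, choose such a point $z_k$ for $x(k)$; every cluster point of $\{z_k\}$ lies in $S$. This covers \cite[Assumption 2.1]{Huang}.
\end{remark}

\section{Dynamical system}\label{sec:dyn}
For $\alpha>0$, we study the initial value problem
\begin{equation}\label{eq:CP}
\frac{\alpha}{t}\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0,\qquad x(1)=x_0,\quad\dot x(1)=0.\tag{CP}
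\end{equation}
As in \cite{SP2,Yin}, a solution is a $C^1$ function $x:[1,\infty)\to\R^n$ whose derivative is locally absolutely continuous and which satisfies the equation almost everywhere. Fix a solution, use the notation \eqref{eq:S} for it, and define the remaining dissipation
\[
e(t):=\int_t^\infty\frac{2\alpha}{u}\|\dot x(u)\|^2\,du.
\]

\begin{lemma}\label{lem:cont-energy}
Under Assumption~\ref{as:smooth}, $x(t)\in\mathcal L_0$ for all $t\ge1$. If $z\in S$, then $e(t)$ is finite and
\begin{equation}\label{eq:cont-gap}
2\big(f_i(x(t))-f_i(z)\big)\ge e(t)-\|\dot x(t)\|^2+2\delta(z),\qquad i=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:proj} with $v=0$, $p=-\frac\alpha t\dot x$ and $q=\nabla f_i(x)+\ddot x$. Almost everywhere, this gives
\[
\frac{d}{dt}\Big(2f_i(x)+\|\dot x\|^2\Big)=2\langle\nabla f_i(x)+\ddot x,\dot x\rangle\le-\frac{2\alpha}{t}\|\dot x\|^2.
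\]
Integrating over $[t,\tau]$ and dropping $\|\dot x(\tau)\|^2$, we obtain
\[
2f_i(x(\tau))+\int_t^\tau\frac{2\alpha}{u}\|\dot x(u)\|^2\,du\le2f_i(x(t))+\|\dot x(t)\|^2.
\]
The case $t=1$ is the first claim. For the second, take the upper limit as $\tau\to\infty$ and use $w_i\ge f_i(z)+\delta(z)$.
\end{proof}

\subsection{Corrected distance}
Suppose $\alpha\ge3$ and $S\ne\emptyset$. Define
\begin{equation}\label{eq:cont-r}
r(t):=\frac{t^{1-\alpha}}{2}\left(\frac{e(1)}{\alpha-1}+\int_1^tu^\alpha e(u)\,du\right)\ge0.
\end{equation}

\begin{lemma}\label{lem:cont-fejer}
Under Assumption~\ref{as:smooth}, for $\alpha\ge3$, $z\in S$ and $t\ge1$,
\[
\frac{d}{dt}\Big(\|x(t)-z\|^2+r(t)\Big)\le-\frac{2\delta(z)}{\alpha+1}\,(t-t^{-\alpha}).
\]
\end{lemma}
\begin{proof}
Put $h:=\|x-z\|^2$. By \eqref{eq:CP}, for almost every $t$ the vector $g:=-\ddot x-\frac\alpha t\dot x$ is a convex combination of the $\nabla f_i(x)$. Convexity gives $\langle g,x-z\rangle\ge\min_i(f_i(x)-f_i(z))$. Hence, by \eqref{eq:cont-gap},
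\begin{equation}\label{eq:cont-h}
\ddot h+\frac\alpha t\dot h=2\|\dot x\|^2-2\langle g,x-z\rangle\le3\|\dot x\|^2-e-2\delta(z).
\end{equation}
From \eqref{eq:cont-r} we have $t\dot r+(\alpha-1)r=\frac12t^2e$ and $\dot r(1)=0$. Differentiating the first identity and dividing by $t$ gives
\begin{equation}\label{eq:cont-rode}
\ddot r+\frac\alpha t\dot r=e+\frac t2\dot e=e-\alpha\|\dot x\|^2.
\end{equation}
Add \eqref{eq:cont-h} and \eqref{eq:cont-rode}. Since $\alpha\ge3$, the function $\Phi:=h+r$ satisfies $\frac{d}{dt}(t^\alpha\dot\Phi)\le-2\delta(z)t^\alpha$ almost everywhere. As $\dot\Phi$ is locally absolutely continuous and $\dot\Phi(1)=0$, integration over $[1,t]$ proves the claim.
\end{proof}

\subsection{Point convergence with \texorpdfstring{$\alpha\ge3$}{alpha at least 3}}
\begin{theorem}\label{thm:cont}
Let Assumption~\ref{as:smooth} hold and let $x$ solve \eqref{eq:CP} with $\alpha\ge3$. If Assumption~\ref{as:level} holds, or more generally if $S\ne\emptyset$, then $x(t)$ converges to a weakly Pareto optimal solution of \eqref{eq:MOP}.
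\end{theorem}
\begin{proof}
Under Assumption~\ref{as:level} the trajectory is bounded by Lemma~\ref{lem:cont-energy}, so it has a cluster point and $S\ne\emptyset$. By Lemma~\ref{lem:cont-fejer}, Lemma~\ref{lem:criterion} applies with $\psi(t)=\frac{2}{\alpha+1}\int_1^t(u-u^{-\alpha})\,du$.
\end{proof}

\begin{remark}
For $\alpha=3$ we have $t\dot\Phi+2\Phi=\frac12t^2e+t\dot h+2h$. This is the Lyapunov function of \cite{SBC,JR,Yin}, with $e/2$ in place of $\min_i(f_i(x)-f_i(z))+\frac12\|\dot x\|^2$. Thus $2\Phi$ is a weighted running average of that modified function. The same recipe produces the correction in the next section.
\end{remark}

\section{Algorithm}\label{sec:algo}
Fix $a\in[0,1)$, $b\in[a^2/4,1/4]$ and $0<s\le1/L$. Starting from $x_1=x_0$ and $t_1=1$, the method of \cite{Yin} computes, for $k\ge1$,
\begin{equation}\label{eq:MAG}
\left\{\begin{aligned}
t_{k+1}&=\sqrt{t_k^2-at_k+b}+\tfrac12,\qquad\beta_k=\frac{t_k-1}{t_{k+1}},\\
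y_k&=x_k+\beta_k(x_k-x_{k-1}),\\
x_{k+1}&=y_k-s\,\proj_{C(y_k)}\Big(\tfrac1s(y_k-x_k)\Big).
\end{aligned}\right.\tag{MAG-GM}
\end{equation}
The choice $(a,b)=(0,\frac14)$ is Nesterov's rule. The choice $(a,b)=(0,0)$ gives $\beta_k=\frac{k-1}{k+2}$, which is the method of \cite{SP1}. Write $T_k:=t_1+\dots+t_k$.

We need one inequality for the momentum. It says that the coefficient called $P_k$ in \cite{Huang} is nonnegative, and it can also be extracted from the proof of \cite[Lemma 4.7]{Yin}. A short induction gives it for all $(a,b)$ at once.

\begin{lemma}\label{lem:momentum}
For every $k\ge1$ we have $t_k\ge1$, $0\le\beta_k<1$, and
\begin{equation}\label{eq:momentum}
(1-\beta_k^2)T_k-t_k\ge(\beta_k+\beta_k^2)\,t_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
The radicand in \eqref{eq:MAG} is at least $(t_k-a/2)^2$, so $t_{k+1}>t_k\ge1$ and $0\le\beta_k\le1-1/t_k$. Squaring the recursion gives
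\[
\zeta_k:=t_k^2-t_{k+1}^2+t_{k+1}=at_k+\big(\tfrac14-b\big)\ge0.
\]
Thus $(t_{k+1}-1)t_{k+1}\le t_k^2$, and therefore $t_{k+1}-1\le t_k$. Adding these two inequalities with weights $a$ and $\frac14-b$ yields $(t_{k+1}-1)\zeta_{k+1}\le t_k\zeta_k$.

The numbers $Z_k:=T_k-t_k^2$ satisfy $Z_1=0$ and $Z_{k+1}=Z_k+\zeta_k$. It follows by induction that $t_k\zeta_k\le Z_{k+1}$: equality holds for $k=1$, and $t_{k+1}\zeta_{k+1}\le t_k\zeta_k+\zeta_{k+1}\le Z_{k+2}$. Hence
\[
Z_k=Z_{k+1}-\zeta_k\ge(1-1/t_k)Z_{k+1}\ge\beta_k^2Z_{k+1}.
\]
This is \eqref{eq:momentum}, because $\beta_kt_{k+1}=t_k-1$ gives
\[
Z_k-\beta_k^2Z_{k+1}=(1-\beta_k^2)T_k-t_k-(\beta_k+\beta_k^2)t_{k+1}.\qedhere
\]
\end{proof}

\subsection{Properties of the generated sequence}
We now use the notation \eqref{eq:S} for the sequence $\{x_k\}$, and set
\[
d_k:=\|x_k-x_{k-1}\|^2,\qquad e_k:=\sum_{j\ge k}(1-\beta_j^2)d_j.
\]

\begin{lemma}\label{lem:step}
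Under Assumption~\ref{as:smooth}, for all $k\ge1$ and $z\in\R^n$,
\begin{align}
2s\max_i\big(f_i(x_{k+1})-f_i(x_k)\big)&\le\beta_k^2d_k-d_{k+1},\label{eq:stepA}\\
2s\min_i\big(f_i(x_{k+1})-f_i(z)\big)&\le\|y_k-z\|^2-\|x_{k+1}-z\|^2.\label{eq:stepB}
\end{align}
\end{lemma}
\begin{proof}
Let $g:=(y_k-x_{k+1})/s$ be the projection in \eqref{eq:MAG}. Since $\nabla f_i$ is $(1/s)$-Lipschitz and $f_i$ is convex,
\begin{align*}
f_i(x_{k+1})&\le f_i(y_k)+\langle\nabla f_i(y_k),x_{k+1}-y_k\rangle+\tfrac1{2s}\|x_{k+1}-y_k\|^2,\\
f_i(z)&\ge f_i(y_k)+\langle\nabla f_i(y_k),z-y_k\rangle.
\end{align*}
Subtract, and use $\|y_k-z\|^2=\|x_{k+1}-z\|^2+2s\langle g,x_{k+1}-z\rangle+\|x_{k+1}-y_k\|^2$, to get
\[
2s\big(f_i(x_{k+1})-f_i(z)\big)\le\|y_k-z\|^2-\|x_{k+1}-z\|^2+2s\langle\nabla f_i(y_k)-g,x_{k+1}-z\rangle.
\]
Since $g$ is a convex combination of the $\nabla f_i(y_k)$, the last term is nonpositive for some $i$. This proves \eqref{eq:stepB}. For $z=x_k$ it is nonpositive for every $i$ by \eqref{eq:proj}, because $\frac1s(y_k-x_k)-g=\frac1s(x_{k+1}-x_k)$. This proves \eqref{eq:stepA}.
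\end{proof}

\begin{lemma}\label{lem:disc-energy}
Under Assumption~\ref{as:smooth}, $x_k\in\mathcal L_0$ for all $k\ge1$. If $z\in S$, then $e_k$ is finite and
\begin{equation}\label{eq:disc-gap}
2s\big(f_i(x_k)-f_i(z)\big)\ge e_k-d_k+2s\delta(z),\qquad i=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Summing \eqref{eq:stepA} for a fixed $i$ and dropping $d_N$, we obtain, for $N\ge k$,
\[
2sf_i(x_N)+\sum_{j=k}^{N-1}(1-\beta_j^2)d_j\le2sf_i(x_k)+d_k.
\]
Since $d_1=0$, the case $k=1$ is the first claim. For the second, take the upper limit as $N\to\infty$ and use $w_i\ge f_i(z)+\delta(z)$.
\end{proof}

\subsection{Corrected distance}
Suppose $S\ne\emptyset$. Define $r_0:=0$ and, for $k\ge1$,
\begin{equation}\label{eq:disc-r}
A_k:=T_ke_k-t_kd_k,\qquad r_k:=\Big(1-\frac1{t_k}\Big)r_{k-1}+\frac{A_k}{t_k}.
\end{equation}
Since $e_k\ge(1-\beta_k^2)d_k$, inequality \eqref{eq:momentum} gives $A_k\ge0$, and hence $r_k\ge0$.

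\begin{lemma}\label{lem:disc-fejer}
Under Assumption~\ref{as:smooth}, for $z\in S$ and $k\ge1$,
\[
\|x_{k+1}-z\|^2+r_{k+1}\le\|x_k-z\|^2+r_k-2s\delta(z).
\]
\end{lemma}
\begin{proof}
For a real sequence $u$, write $D_ku:=u_{k+1}-u_k-\beta_k(u_k-u_{k-1})$. Put $h_k:=\|x_k-z\|^2$. Expanding the square gives
\[
\|y_k-z\|^2=h_k+\beta_k(h_k-h_{k-1})+(\beta_k+\beta_k^2)d_k.
\]
Thus \eqref{eq:stepB}, together with \eqref{eq:disc-gap} at index $k+1$, yields
\begin{equation}\label{eq:Dh}
D_kh\le(\beta_k+\beta_k^2)d_k+d_{k+1}-e_{k+1}-2s\delta(z).
\end{equation}
By \eqref{eq:disc-r}, $A_{k+1}=r_k+t_{k+1}(r_{k+1}-r_k)$ and $A_k=r_k+(t_k-1)(r_k-r_{k-1})$. Using $e_k=e_{k+1}+(1-\beta_k^2)d_k$ and then \eqref{eq:momentum}, we find
\begin{equation}\label{eq:Dr}
\begin{aligned}
D_kr=\frac{A_{k+1}-A_k}{t_{k+1}}
&=e_{k+1}-d_{k+1}-\frac{(1-\beta_k^2)T_k-t_k}{t_{k+1}}\,d_k\\
&\le e_{k+1}-d_{k+1}-(\beta_k+\beta_k^2)d_k.
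\end{aligned}
\end{equation}
Adding \eqref{eq:Dh} and \eqref{eq:Dr} shows that $\Phi_k:=h_k+r_k$ satisfies
\[
\Phi_{k+1}-\Phi_k\le\beta_k(\Phi_k-\Phi_{k-1})-2s\delta(z).
\]
Since $\beta_1=0$, $\beta_k\ge0$ and $\delta(z)\ge0$, induction gives $\Phi_{k+1}-\Phi_k\le-2s\delta(z)$ for all $k\ge1$.
\end{proof}

\subsection{Point convergence}
\begin{theorem}\label{thm:disc}
Let Assumption~\ref{as:smooth} hold, and let $\{x_k\}$ be generated by \eqref{eq:MAG} with $a\in[0,1)$, $b\in[a^2/4,1/4]$ and $0<s\le1/L$. If Assumption~\ref{as:level} holds, or more generally if $S\ne\emptyset$, then $\{x_k\}$ converges to a weakly Pareto optimal solution of \eqref{eq:MOP}.
\end{theorem}
\begin{proof}
Under Assumption~\ref{as:level} the sequence is bounded by Lemma~\ref{lem:disc-energy}, so it has a cluster point and $S\ne\emptyset$. By Lemma~\ref{lem:disc-fejer}, Lemma~\ref{lem:criterion} applies with $\psi(k)=2sk$.
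\end{proof}

\begin{remark}
The condition $S\ne\emptyset$ is also necessary for convergence, since $S$ contains every cluster point. Under Assumption~\ref{as:smooth} alone, therefore, either $\|x_k\|\to\infty$ or $\{x_k\}$ converges to a weakly Pareto optimal solution. The same holds for solutions of \eqref{eq:CP} with $\alpha\ge3$.
\end{remark}

\begin{remark}
Finite dimension was used only in handling cluster points. In a real Hilbert space, a bounded path has weak sequential cluster points, and these lie in $S$ because the $f_i$ are weakly lower semicontinuous. The map $x\mapsto\|x-z_1\|^2-\|x-z_2\|^2$ is continuous and affine, hence weakly continuous. Lemma~\ref{lem:criterion} and Theorems~\ref{thm:cont} and~\ref{thm:disc} therefore hold there with weak convergence, by the same proofs.
\end{remark}

\end{document}
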